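# A SHORT PROOF OF THE EXTENDED CANONICAL DUALITY THEOREM FOR 0-1 QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lu, Wang, Xing and Fang introduced an extended global optimality condition for 0-1 quadratic programming. They showed that a Lagrange multiplier satisfying this condition certifies a global optimal solution and is the unique optimal solution of the second of two conic programs. We prove this theorem, under the same condition, from one elementary observation. On an edge of the unit cube, the conic constraint bounds a single multiplier by a difference quotient of the objective function, and the KKT multiplier is the limit of that quotient. The proof uses no dual cone, lifted primal problem or conic complementarity, and it treats the exact cone and all its inner approximations at once.

**1. Introduction.** This note concerns the 0-1 quadratic integer programming problem

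$$
\min\ F(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad x\in\{0,1\}^n, \tag{QIP}
$$

with a real symmetric $n\times n$ matrix $Q$ and a vector $c\in\mathbb R^n$.

Because QIP is NP-hard [3], it is useful to have conditions under which a global optimal solution can be certified and computed. The classical condition asks for a KKT point at which the Hessian of the Lagrangian is positive semidefinite. It appears in the canonical dual approach of Fang et al. [2] and in the work of Jeyakumar et al. [4]. Zălinescu [9] gives a rigorous account of the canonical dual formulation, and Kim and Kojima [5] relate the condition to saddle points and exact semidefinite relaxations.

Lu, Wang, Xing and Fang [7] weakened this condition by using a cone of quadratic functions that are nonnegative on $[0,1]^n$, of the kind studied by Sturm and Zhang [8]. Their main theorem has two parts. A multiplier satisfying the weaker condition certifies global optimality [7, Theorems 3.4 and 4.1], and it can be recovered by solving two conic programs [7, Theorems 3.8 and 4.2]. The approach was later carried over to quadratically constrained problems [6]. Bomze [1] studied related copositive relaxations and their Lagrangian interpretation.

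The proof in [7] identifies a dual cone, lifts QIP to a rank-one conic problem and relaxes the lifted problem. It then applies conic complementarity twice, passes to an auxiliary box-constrained problem, and compares the gradients of two Lagrangians by a case analysis. We replace this chain by Lemma 3.1 below, which evaluates the constraint at a vertex and along an edge.

Several ingredients have precedents. Evaluation at a vertex is ordinary weak duality, as in [5, 9]. The equation for the multiplier of a vertex is in [7, Lemma 2.10], and the inward coordinate directions are used for the auxiliary problem in [7, Lemma 3.6]. Our contribution is to read the multiplier as a slope of $F$ and compare it directly with the constraint, which makes the intermediate problems unnecessary. We know of no earlier shortening of the proof in [7], although we have not been able to consult the full text of [6]. No outside result is used in our proofs.

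Section 2 sets up the extended canonical dual problem and identifies its critical points with slopes. Section 3 proves the main theorem. Section 4 derives the associated algorithm, and Section 5 concludes.

**2. Extended canonical dual problem and edge slopes.** Throughout, $\mathcal M_n$ is the space of real symmetric $n\times n$ matrices. Its cones of positive semidefinite and of entrywise nonnegative matrices are $\mathcal S_n$ and $\mathcal N_n$. We write $e_i$ for the $i$-th unit vector, $e$ for the all-ones vector, $\Lambda$ for $\mathrm{Diag}(\lambda)$, and $V(\ast)$ for the optimal value of a problem $(\ast)$. Inequalities between vectors are componentwise.

The Lagrangian of QIP is

$$
L(x,\lambda)=F(x)-\sum_{i=1}^n\lambda_ix_i(1-x_i),
$$

and its stationarity equation is

$$
\nabla_xL(x,\lambda)=(Q+2\Lambda)x+c-\lambda=0. \tag{1}
$$

We recall the terminology of [7]. If (1) has a solution $x$, the *extended canonical dual function* is $P^c(\lambda)=L(x,\lambda)$. The choice of solution does not matter, since any two solutions $x,y$ satisfy

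$$
L(y,\lambda)-L(x,\lambda)=\tfrac12(y-x)^T\big(\nabla_xL(x,\lambda)+\nabla_xL(y,\lambda)\big)=0 .
$$

The vector $\lambda$ is an *extended critical point* if (1) has a solution in $\{0,1\}^n$. Any such solution is a *corresponding primal solution*. The extended canonical dual problem ECD is to minimize $P^c$ over the extended critical points.

At a vertex $x\in\{0,1\}^n$, the $i$-th edge of the cube leaves in the direction $d^i=(1-2x_i)e_i$. Let $\lambda(x)$ be the vector of slopes of $F$ along these edges:

$$
\lambda_i(x)=\lim_{t\downarrow0}\frac{F(x+td^i)-F(x)}{t}=(1-2x_i)[Qx+c]_i . \tag{2}
$$

**Lemma 2.1.** *Let $x\in\{0,1\}^n$. Then (1) holds if and only if $\lambda=\lambda(x)$, and $P^c(\lambda(x))=F(x)$.*

*Proof.* Row $i$ of (1) reads $[Qx+c]_i=(1-2x_i)\lambda_i$, and $(1-2x_i)^2=1$. Moreover, $L(x,\lambda)=F(x)$ at every vertex. $\square$

Thus the extended critical points are exactly the vectors $\lambda(x)$ with $x\in\{0,1\}^n$, and $\lambda(x)$ has dual value $F(x)$. This is already the perfect dual relation of [7, Theorem 2.11]: $V(\mathrm{ECD})=V(\mathrm{QIP})$, and the primal solutions corresponding to an optimal solution of ECD are optimal for QIP.

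**3. Conic programming and the main theorem.** Define

$$
D_{n+1}=\left\{U\in\mathcal M_{n+1}\ \middle|\ \begin{bmatrix}1\\y\end{bmatrix}^TU\begin{bmatrix}1\\y\end{bmatrix}\ge0\ \text{ for all }y\in[0,1]^n\right\}
$$

and

$$
M(\sigma,\lambda)=\begin{bmatrix}-\sigma&(c-\lambda)^T\\c-\lambda&Q+2\Lambda\end{bmatrix}.
$$

Fix any subset $C\subseteq D_{n+1}$. The first program is

$$
\max_{\sigma,\lambda}\ \tfrac12\sigma\qquad\text{s.t.}\quad M(\sigma,\lambda)\in C. \tag{P1}
$$

Given an optimal solution $(\sigma_D,\lambda_D)$ of P1, the second program is

$$
\max_\lambda\ e^T\lambda\qquad\text{s.t.}\quad M(\sigma_D,\lambda)\in C. \tag{P2}
$$

For $C=D_{n+1}$, these are the problems COD and COP2 of [7]. For a smaller cone $C$, they are the problems P1 and P2 of that paper.

The quadratic form of $M(\sigma,\lambda)$ at $(1,y)$ equals $2L(y,\lambda)-\sigma$. Hence $M(\sigma,\lambda)\in D_{n+1}$ means that

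$$
\tfrac12\sigma+\sum_{j=1}^n\lambda_jy_j(1-y_j)\le F(y)\qquad\text{for all }y\in[0,1]^n. \tag{3}
$$

**Lemma 3.1.** *Let $M(\sigma,\lambda)\in D_{n+1}$ and $x\in\{0,1\}^n$. Then $\sigma\le2F(x)$. If equality holds, then $\lambda\le\lambda(x)$.*

*Proof.* Taking $y=x$ in (3) gives $\sigma\le 2F(x)$. If equality holds, take $y=x+td^i$ with $0<t<1$. Then $y_i$ is $t$ or $1-t$ and the other coordinates are binary, so (3) becomes

$$
\lambda_i(1-t)\le\frac{F(x+td^i)-F(x)}{t}.
$$

Letting $t\downarrow0$ gives $\lambda_i\le\lambda_i(x)$. $\square$

In particular, $V(\mathrm{P1})\le V(\mathrm{QIP})$ always holds. The hypothesis of the main theorem is the following condition from [7].

**Extended Global Optimality Condition (relative to $C$).** *There is an extended critical point $\lambda^*$ such that $M(\sigma^*,\lambda^*)\in C$, where $\sigma^*=2P^c(\lambda^*)$.*

**Theorem 3.2 (main theorem).** *Let $C\subseteq D_{n+1}$, let $\lambda^*$ satisfy the Extended Global Optimality Condition relative to $C$, and let $x^*$ be any corresponding primal solution. Then:*

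*(i) $x^*$ is a global optimal solution of QIP, $(\sigma^*,\lambda^*)$ is an optimal solution of P1, and $V(\mathrm{P1})=V(\mathrm{QIP})$.*

*(ii) Every feasible solution $\lambda$ of P2 satisfies $\lambda\le\lambda^*$, and $\lambda^*$ is the unique optimal solution of P2.*

*Proof.* By Lemma 2.1, $\lambda^*=\lambda(x^*)$ and $\sigma^*=2F(x^*)$.

By Lemma 3.1, $\sigma\le2F(x)$ for every feasible $(\sigma,\lambda)$ of P1 and every vertex $x$. The feasible pair $(\sigma^*,\lambda^*)$ and the vertex $x^*$ attain equality, so both are optimal. This proves (i).

It follows that $\sigma_D=\sigma^*=2F(x^*)$, so $\lambda^*$ is feasible for P2. For any feasible $\lambda$ of P2, the equality case of Lemma 3.1 gives $\lambda\le\lambda(x^*)=\lambda^*$. Therefore $e^T\lambda<e^T\lambda^*$ unless $\lambda=\lambda^*$. $\square$

**Remark 1.** The case $C=D_{n+1}$ gives Theorem 3.4, Lemma 3.7 and Theorem 3.8 of [7]. The general case, together with the lower bound noted after Lemma 3.1, gives Theorems 4.1 and 4.2 of [7]. The matrix $Q+2\Lambda^*$ may be singular or indefinite, QIP may have several optimal solutions, and no constraint qualification is needed for P1 or P2.

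**4. Practical algorithm and examples.** For computation, one chooses a tractable cone $C\subseteq D_{n+1}$, such as $\mathcal S_{n+1}$ or $\mathcal S_{n+1}+\mathcal N_{n+1}$. The procedure below is Algorithm 1 of [7] with one added test, the equality in Step 3. The superscript $+$ denotes the Moore–Penrose inverse.

**Algorithm 1.**

Step 1: Solve P1 to obtain $\sigma_D$.

Step 2: Solve P2 to obtain $\hat\lambda$, and set $\hat x=-(Q+2\hat\Lambda)^+(c-\hat\lambda)$.

Step 3: If $\hat x\in\{0,1\}^n$ and $F(\hat x)=\frac12\sigma_D$, return $\hat x$. Otherwise, return the bound $\frac12\sigma_D$.

**Theorem 4.1.** *Suppose that P1 and P2 attain their optimal values and are solved exactly. Then Algorithm 1 returns either a global optimal solution of QIP or a lower bound for $V(\mathrm{QIP})$. If $\lambda^*$ satisfies the Extended Global Optimality Condition relative to $C$, then attainment is automatic and $\hat\lambda=\lambda^*$. In that case, a global optimal solution is returned whenever $\hat x$ is binary, and in particular whenever $Q+2\Lambda^*$ is invertible.*

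*Proof.* Lemma 3.1 gives $\frac12\sigma_D\le V(\mathrm{QIP})$, which proves the first assertion.

Under the condition, Theorem 3.2 gives attainment, $\sigma_D=\sigma^*$ and $\hat\lambda=\lambda^*$. The system (1) with $\lambda=\lambda^*$ is consistent, so $\hat x$ solves it. If $\hat x$ is binary, Lemma 2.1 yields $F(\hat x)=P^c(\lambda^*)=\frac12\sigma_D$, and Step 3 accepts $\hat x$. If $Q+2\Lambda^*$ is invertible, (1) has only one solution, so $\hat x=x^*$ is binary. $\square$

The added test therefore loses nothing on the solvable subclass of [7]. We close with two examples. The first shows the edge argument at work, and the second explains the added test.

**Example 1.** Take $F(x)=8x_1x_2+x_1+x_2$, as in [7, Example 2], and $C=\mathcal S_3+\mathcal N_3$. Both slopes at $x^*=0$ equal $1$, so $\lambda^*=(1,1)^T$ and $\sigma^*=0$. The matrix

$$
M(0,\lambda)=\begin{bmatrix}0&1-\lambda_1&1-\lambda_2\\1-\lambda_1&2\lambda_1&8\\1-\lambda_2&8&2\lambda_2\end{bmatrix}
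$$

is entrywise nonnegative for every $\lambda\in[0,1]^2$. Hence the condition holds, and P1 has infinitely many optimal solutions. On the two edges at the origin, (3) with $\sigma=0$ reads $\lambda_i(1-t)\le1$, so P2 selects $\lambda^*$. The matrix $Q+2\Lambda^*$ is indefinite but invertible, and Algorithm 1 returns $x^*=0$.

**Example 2.** Let $n=1$ and $F(x)=x$, and let $C$ be the ray generated by

$$
\begin{bmatrix}0&2\\2&-2\end{bmatrix}.
$$

Since $4y-2y^2\ge0$ on $[0,1]$, we have $C\subseteq D_2$. The only feasible solution of P1 is $(\sigma,\lambda)=(0,-1)$. It gives $\hat x=1$, which is binary but not optimal. Thus, for an arbitrary cone $C\subseteq D_{n+1}$, the validity statement [7, Theorem 4.3] needs more than the test $\hat x\in\{0,1\}^n$. The condition relative to $C$ fails here, so Theorem 3.2 is not affected.

**5. Concluding remarks.** Both parts of the main theorem of [7] follow from inequality (3). At the vertices, it bounds $\sigma$ by the values of $2F$. Along the edges at a vertex where this bound is tight, it bounds $\lambda$ by the slopes of $F$, and these slopes form the KKT multiplier. The Extended Global Optimality Condition says that the two bounds are attained together, so P1 finds the value and P2 finds the multiplier.

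The proof of Lemma 3.1 uses only (3) and the existence of the slopes. With (3) as its hypothesis, the lemma therefore holds for every differentiable objective function. The quadratic structure serves to express (3) as a matrix constraint and to make the stationarity equation linear in $x$.
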